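# The Cost Structure of the SEQBIN Constraint: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SEQBIN constraint imposes a binary constraint $B$ along a sequence of variables and counts the violations of a second binary constraint $C$. For monotone $B$ and arbitrary $C$, Katsirelos, Narodytska and Walsh showed that the sets of achievable costs have a very restricted shape. Their proof is a long induction that enumerates the shapes arising at each variable. We give a short, self-contained proof of the whole theorem, with the same constants and no enumeration. It is based on splicing two paths in a layered graph, which shows that the costs of each parity have no gaps. This fact alone also gives a simple domain consistency algorithm for monotone $B$ that matches their $O(nd^2)$ time bound.

## 1 Introduction

Many global constraints count how often something happens along a sequence. Dynamic programming can often propagate such a constraint by recording all the counts that remain possible for each variable and value. To do better, we need to know what these sets of counts look like. A good example is the SEQBIN meta-constraint of Petit, Beldiceanu and Lorca [1], whose special cases include CHANGE and SMOOTH. Katsirelos, Narodytska and Walsh [3] proved that, when the hard constraint in SEQBIN is monotone, each set is either a progression with difference two or an interval with at most two holes near each end. They also showed that the sets belonging to one variable are close to each other. The purpose of this paper is to derive their theorem from two elementary operations on paths.

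## 2 Background

The variables $X_1,\dots,X_n$ have domains $D(X_i)\subseteq\{0,\dots,d\}$, where $d\ge1$. A constraint is *domain consistent* (DC) if every value in every domain occurs in a solution of the constraint. As in [3], a binary constraint $B$ is *monotone* if the values have a total order $\prec$ such that $(u,v)\in B$, $u\preceq u'$ and $v\preceq v'$ imply $(u',v')\in B$. Thus TRUE is monotone but $\le$ is not. (The word has a different meaning in [1,2].) A binary constraint is *row and column convex* if the allowed entries in each row and each column of its matrix are consecutive.

All intervals $[a,b]$ are sets of integers. For sets of integers $S,T$ and an integer $k$, let $S\uplus T=\{s+t\mid s\in S,\ t\in T\}$ and $S\uplus k=S\uplus\{k\}$.

## 3 The SEQBIN constraint

**Definition 1.** *SEQBIN$(N,X,C,B)$ holds if $(X_i,X_{i+1})\in B$ for all $1\le i<n$, and exactly $N-1$ of these pairs are not in $C$.*

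A value is *$B$-coherent* if it occurs in an assignment of $X$ that satisfies all the constraints $B$. Making these constraints DC, which is the preprocessing assumed in [3], removes exactly the other values.

*Example 1.* Let $n=5$, let $B$ be TRUE and let $C$ be equality. Take $D(X_1)=D(X_5)=\{0\}$, $D(X_2)=D(X_4)=\{0,1\}$ and $D(X_3)=\{0,1,2\}$. The assignments $00000$, $01000$, $01200$ and $01210$ give $N=1,3,4$ and $5$. We cannot have $N=2$, since a sequence that leaves $0$ has to return to it. □

### 3.1 Monotone layered graphs

We use the graph representation from [3], and single out the property of it that we need.

**Definition 2.** *A* monotone layered graph *has finite, totally ordered layers of vertices $L_0,\dots,L_m$, where $L_0$ is a single* source *and $L_m$ is a single* sink. *Each edge $(u,v)$ goes from one layer to the next and has a cost $c(u,v)\in\{0,1\}$. Moreover:*

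> **(M)** *Replacing an endpoint of an edge by a greater vertex of the same layer gives another edge.*

A *path* $P=(P_0,\dots,P_m)$ always runs from the source to the sink. Its cost $c(P)$ is the sum of its edge costs. The *cost set* of the graph is the set of costs of its paths. We call the greatest vertex of a layer its *top*. By (M), the top of $L_h$ is adjacent to $P_{h-1}$ and $P_{h+1}$ for every path $P$, whenever these vertices exist.

The graph of a SEQBIN constraint has a vertex $x_{i,j}$ in layer $i$ for each $j\in D(X_i)$. There is an edge from $x_{i,j}$ to $x_{i+1,v}$ when $(j,v)\in B$. Its cost $c(j,v)$ is $0$ if $(j,v)\in C$ and $1$ otherwise. Edges of cost $1$ join a source to all of layer $1$, and all of layer $n$ to a sink. A path $P$ then represents an assignment that satisfies SEQBIN with $N=c(P)-1$. If $B$ is monotone, so is this graph.

The *forward cost* $c_f(x_{i,j})$ is the cost set of the subgraph formed by $x_{i,j}$ and all later layers. The *backward cost* $c_b(x_{i,j})$ is defined in the same way with the earlier layers. Both subgraphs inherit (M).

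### 3.2 Earlier arguments

Petit, Beldiceanu and Lorca [1] kept only the least and greatest cost at each vertex. Example 1 shows that this loses information. Their corrected version [2] therefore assumes that changing one variable changes the count by at most one.

Katsirelos, Narodytska and Walsh [3] allow any $C$. To our knowledge, theirs is the only earlier proof of Theorem 1 below. It consists of Lemmas 4–6 and 12–18 of the full version of their paper. The layers are divided into three blocks, with a separate argument for each, and the middle block is handled by listing the sets that can arise. We keep their observation that the top value of a domain supports all neighbouring values, but we rely on none of their lemmas.

Our main step, Corollary 1, has a counterpart in matching theory. Karzanov [4] showed that, in a complete or complete bipartite graph with red and blue edges, the possible numbers of red edges in a perfect matching have no gaps within a parity class. El Maalouly, Haslebacher and Wulf [5] call this *Karzanov's property*. They extend it to other classes, including chain graphs, and describe the possible numbers by the extremes of each parity. We prove the analogous property for paths directly.

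### 3.3 Cost structure

**Definition 3.** *A* zipper *is a set $[a\sim b]=\{a,a+2,\dots,b\}$, where $a\le b$ have the same parity. An* i·zipper *is a set*
$$[a\sim b-b'\sim a']=[a\sim b]\cup[b,b']\cup[b'\sim a'],\qquad a\le b<b'\le a'.$$
*We call $[b,b']$ its* middle part.

Two consecutive integers both belong to an i·zipper exactly when they both belong to its middle part. The middle part is therefore determined by the set. In Example 1, $c_f(x_{1,0})=\{1,3,4,5\}$ is an i·zipper with middle part $[3,5]$.

**Theorem 1 ([3, Theorem 1]).** *Let $B$ be monotone, let $C$ be arbitrary, and suppose that all values of $X$ in SEQBIN$(N,X,C,B)$ are $B$-coherent. For all $i\in[1,n]$ and $j,k\in D(X_i)$, the sets $S=c_f(x_{i,j})$ and $T=c_f(x_{i,k})$ have the following properties.*

1. **Uniqueness.** *$S$ is a zipper or an i·zipper.*
2. **Overlapping.** *If $S$ and $T$ are i·zippers, their middle parts intersect.*
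3. **Structure.**
   - Bounded holes. *If $S=[a\sim b-b'\sim a']$, then $b-a\le4$ and $a'-b'\le4$.*
   - Closeness. *$|\min S-\min T|\le2$ and $|\max S-\max T|\le2$.*

The proof works with whole paths, so we never have to follow a cost set from one layer to the next. Section 3.4 shows that the costs of each parity form a zipper. Section 3.5 shows that, if both parities occur, there are consecutive costs near both ends of the set. Section 3.6 deduces the theorem.

### 3.4 Splicing two paths

**Lemma 1.** *Let $P$ and $Q$ be paths in a monotone layered graph with $c(P)\ge c(Q)+3$. Then some path has cost $c(Q)+2$ or $c(P)-2$.*

*Proof.* Let $\delta_h$ be the cost of $P_0,\dots,P_h$ minus the cost of $Q_0,\dots,Q_h$. Then $\delta_0=0$, $\delta_m\ge3$ and $|\delta_h-\delta_{h-1}|\le1$.

*Bridges.* A *bridge at step $h$* is an edge $(P_{h-1},Q_h)$, of type $PQ$, or an edge $(Q_{h-1},P_h)$, of type $QP$. The paths may share vertices, so we regard the type as part of the bridge. The *level* of a bridge $e$ at step $h$ is
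$$\lambda(e)=\begin{cases}\delta_{h-1}+c(e)-c(Q_{h-1},Q_h)&\text{for type }PQ,\\ \delta_{h-1}-c(e)+c(P_{h-1},P_h)&\text{for type }QP.\end{cases}$$
The level is always within $1$ of $\delta_{h-1}$. If $\delta_h=\delta_{h-1}+1$, then $P$ pays $1$ and $Q$ pays $0$ at step $h$, so the level is $\delta_{h-1}$ or $\delta_h$.

By definition, reaching $Q_h$ along $P$ and a bridge $e$ costs $\lambda(e)$ more than reaching it along $Q$. Likewise, reaching $P_h$ along $Q$ and a bridge $e$ costs $\lambda(e)$ less than reaching it along $P$. This gives the following costs, where $f$ is a bridge of the opposite type to $e$ at a later step.

| Route | Cost |
|---|---|
| $P,\ e,\ Q$ | $c(Q)+\lambda(e)$ |
| $Q,\ e,\ P$ | $c(P)-\lambda(e)$ |
| $Q,\ e,\ P,\ f,\ Q$ | $c(Q)+(\lambda(f)-\lambda(e))$ |
| $P,\ e,\ Q,\ f,\ P$ | $c(P)-(\lambda(f)-\lambda(e))$ |

A bridge of level $2$ proves the lemma, so assume there is none. It is then enough to find a bridge of level $1$ and a later bridge of the opposite type and level $3$.

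*Choosing the bridges.* Let $p$ and $q$ be the first indices with $\delta_p=2$ and $\delta_q=3$. Then $p<q$, $\delta_{p-1}=1$ and $\delta_{q-1}=2$. So every bridge at step $p$ has level $1$, and every bridge at step $q$ has level $3$.

By (M), the greater of $P_p$ and $Q_p$ is entered by a bridge $e$ at step $p$ and left by a bridge $f$ of the opposite type at step $p+1$. For instance, if $P_p\succeq Q_p$, then $e=(Q_{p-1},P_p)$ and $f=(P_p,Q_{p+1})$. Similarly, the greater of $P_q$ and $Q_q$ is entered by a bridge $g$ at step $q$.

We have $\lambda(e)=1$, $\lambda(f)\in\{1,3\}$ and $\lambda(g)=3$. If $\lambda(f)=3$, use $e$ and $f$. Otherwise $f$ is not at step $q$, so $e$ and $f$ both precede $g$ and both have level $1$. One of them has the opposite type to $g$, and we use it with $g$. □

**Corollary 1.** *Let $S$ be the cost set of a monotone layered graph.*

*(a) If $x\le y\le z$ have the same parity and $x,z\in S$, then $y\in S$.*

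*(b) If $x<z$ and $x,\,x+1,\,z-1,\,z\in S$, then $[x,z]\subseteq S$.*

*Proof.* By Lemma 1, two successive costs of the same parity cannot differ by $4$ or more. This is (a). Part (b) follows because each of $\{x,x+1\}$ and $\{z-1,z\}$ contains both parities. □

### 3.5 Consecutive costs

**Lemma 2.** *Suppose the cost set of a monotone layered graph contains both parities. Then, for every path $P$, it contains two consecutive integers that are both within $6$ of $c(P)$.*

*Proof.* By (M), we can raise the vertices of any path to the tops of their layers, one at a time, and we have a path at every stage. Start from a path whose cost differs in parity from that of the path of tops. At some stage the parity changes. We obtain paths $R$ and $R'$ that differ in a single layer $h$ and whose costs differ by an odd number. Only two edges change, so the costs differ by exactly $1$.

Now follow $R$ in layers $h-1,h,h+1$, take the tops in layers $h-2$ and $h+2$ (where these exist), and follow $P$ elsewhere. By (M), this is a path. Build a second path in the same way from $R'$. The costs of the two new paths differ by $1$. Each agrees with $P$ outside five consecutive layers, and so differs from $P$ in at most six edges. □

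### 3.6 Proof of Theorem 1

The sets $S$ and $T$ are cost sets of monotone layered graphs. They are nonempty because $j$ and $k$ are $B$-coherent.

*Uniqueness.* If $S$ contains only one parity, it is a zipper by Corollary 1(a). Otherwise it contains consecutive integers by Lemma 2. Let $\{b,b+1\}$ be the lowest such pair and $\{b'-1,b'\}$ the highest, and put $a=\min S$ and $a'=\max S$. Corollary 1(b) gives $[b,b']\subseteq S$. Since $b+1\in S$ and $b-1\notin S$, Corollary 1(a) shows that no element below $b$ has the parity of $b+1$. It also shows that the elements up to $b$ then form the zipper $[a\sim b]$. Symmetrically, the elements from $b'$ onwards form $[b'\sim a']$. Hence $S=[a\sim b-b'\sim a']$.

*Bounded holes.* Lemma 2, applied to a path of cost $a$, gives $b+1\le a+6$. As $b-a$ is even, $b-a\le4$. A path of cost $a'$ gives $a'-b'\le4$ in the same way.

*Overlapping.* Let $S$ and $T$ have middle parts $[b,b']$ and $[r,r']$. These intersect if $b'=r'$, so by symmetry assume $b'<r'$. Fix $\varepsilon\in\{0,1\}$. Take $x_{i,j}$, $x_{i,k}$ and all later layers, and add a source joined to $x_{i,j}$ at cost $0$ and to $x_{i,k}$ at cost $\varepsilon$. This is a monotone layered graph with cost set $S\cup(T\uplus\varepsilon)$.

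This set contains $b'-1$, $b'$, $r'+\varepsilon-1$ and $r'+\varepsilon$, so it contains $b'+1$ by Corollary 1(b). Since $b'+1\notin S$, we get $b'+1-\varepsilon\in T$. Using both values of $\varepsilon$, we see that $b'$ and $b'+1$ are in $T$. So $b'$ lies in both middle parts.

*Closeness.* If $i=n$, then $S=T=\{1\}$. Otherwise, take any path from $x_{i,j}$ to the sink. Replace its first vertex by $x_{i,k}$ and its second by the top of layer $i+1$. Since $x_{i,k}$ has an outgoing edge, (M) shows that the result is a path. At most two edges have changed. Thus every element of $S$ is within $2$ of an element of $T$, and vice versa by symmetry. Both inequalities follow. □

Reversing the sequence gives the same theorem for backward costs. The proof also lets $B$ and $C$ vary along the sequence, provided that each domain has one order under which the graph satisfies (M).

## 4 Domain consistency algorithm

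We now show that Corollary 1 alone recovers the running times obtained in [3] for monotone $B$. The dynamic program, the cumulative counts and the division of rows into three ranges all come from that paper. What changes is the representation of the sets. We assume that $D(N)\subseteq[1,n]$.

For a finite set of integers $S$ and a parity $p\in\mathbb Z_2$, let $lb^p(S)$ and $ub^p(S)$ be the least and greatest elements of parity $p$. If there are none, these are $+\infty$ and $-\infty$ respectively. We call these four numbers the *parity bounds* of $S$. For any finite $S$ and $T$,
$$lb^p(S\cup T)=\min\{lb^p(S),lb^p(T)\},\qquad lb^p(S\uplus T)=\min_{q\in\mathbb Z_2}\big(lb^q(S)+lb^{p-q}(T)\big),$$
and likewise for $ub$ with $\max$. Each of these operations therefore takes $O(1)$ time on parity bounds.

### 4.1 Monotone $B$

**Corollary 2.** *If $B$ is monotone and tuples of $B$ and $C$ can be tested in constant time, then DC can be enforced on SEQBIN$(N,X,C,B)$ in $O(nd^2)$ time.*

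*Proof.* Starting from $c_f(x_{n,j})=\{1\}$, we compute the parity bounds of all forward costs by
$$c_f(x_{i,j})=\bigcup_{v\in D(X_{i+1}),\ (j,v)\in B}\big(c_f(x_{i+1,v})\uplus c(j,v)\big).\tag{1}$$
Backward costs are symmetric. This takes $O(nd^2)$ time.

The counts $N$ achievable with $X_i=j$ form the set $c_b(x_{i,j})\uplus c_f(x_{i,j})\uplus(-1)$. Up to the shift, this is the cost set of the monotone graph in which layer $i$ is reduced to $x_{i,j}$. By Corollary 1(a), it consists, for each parity $p$, of all integers of that parity between its bounds $lb^p$ and $ub^p$. We tabulate cumulative counts of the even and odd values of $D(N)$ in $O(n)$ time. We can then test in $O(1)$ time whether the set meets $D(N)$, and we remove $j$ if it does not.

Finally, the counts achievable overall form $\bigcup_{j\in D(X_1)}c_f(x_{1,j})$. This is a shift of the cost set of the whole graph, so it too is determined by its parity bounds. We intersect $D(N)$ with it in $O(n)$ time. A value now survives exactly when it occurs in a solution. □

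### 4.2 Monotone $B$ and row and column convex $C$

**Corollary 3.** *Suppose that $B$ is monotone under a given order, and that $C$ or its negation is row and column convex under the same order. Suppose also that the endpoints of the rows and columns of $B$ and of the convex constraint are available in constant time. Then DC can be enforced in $O(nd)$ time.*

*Proof.* Only the evaluation of (1) and of its backward counterpart exceeds this bound. The values $v$ with $(j,v)\in B$ form a final segment of the order. It splits into at most three ranges on which $c(j,v)$ is constant. Store each of the four parity bounds of layer $i+1$ in an array indexed in this order, treating values outside the domain as having empty cost sets. Then (1) needs only a constant number of range minimum and range maximum queries. Such queries on an array of length $d+1$ take $O(1)$ time after $O(d)$ preprocessing [6]. Each layer thus takes $O(d)$ time. Backward costs use columns in place of rows. □

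This covers CHANGE and SMOOTH. In both, $B$ is TRUE, and $C$ or its negation is $=$, an order comparison, or $|X_i-X_{i+1}|\le\mathit{cst}$. The constraint INCREASINGNVALUE has $\le$ as its hard constraint, so it falls outside Theorem 1. It is treated by a separate argument in [2,3].

## 5 Conclusions

We have given a short proof of the theorem of Katsirelos, Narodytska and Walsh on the costs of SEQBIN with monotone $B$. Splicing two paths at one or two bridges shows that the costs of each parity form a zipper. Copying a local change of parity into a cheapest or a most expensive path bounds the holes. Overlapping follows by applying the first fact to a union of two cost sets, and closeness by changing two edges. The propagator needs only the first fact, and stores each cost set as its least and greatest element of each parity.
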